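# A Short Proof of the Finite Sample Value Bounds for Multi-armed Angle-based Direct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angle-based direct learning (AD-learning) estimates an individualized treatment rule (ITR) by regressing a simplex-coded outcome on covariates. Its guarantee, due to Qi, Liu, Fu and Liu, consists of a comparison inequality and a finite sample bound on the value reduction. In this paper, we derive both from one pointwise inequality, which bounds the loss of a wrong decision by a Lipschitz function of the regression error. A single elementary deviation lemma then controls both the noise and the passage from the sample to the population. The only substantial result used without proof is the Efron–Stein inequality. With three or more treatments, we recover the published bounds and confidence level for all sufficiently large dimensions, and for every dimension once the penalty is multiplied by 12. Two examples show that the unmodified statement is false and that the two-armed case needs a restriction.

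**Keywords:** Group Lasso; Margin condition; Multi-armed treatments; Value reduction

## 1 Introduction

An ITR assigns a treatment to each patient according to the patient's covariates. An estimated rule is judged by its value reduction, which is the mean outcome lost on future patients relative to the best rule. For trials with $K$ treatments, Qi et al. (2020) introduced AD-learning and gave two results on this loss. Their Theorem 1 compares it with the population prediction error. Their main result, Theorem 2, bounds it in finite samples for the group Lasso, under finite noise variance and a restricted eigenvalue (RE) condition on the sample.

Existing arguments for such results have three parts. The first splits the patients according to the size of their treatment contrast (Audibert and Tsybakov (2007), Qian and Murphy (2011), Fang et al. (2026)). The second analyzes the regression estimator. Here Qi et al. (2020) quote an oracle inequality of Lounici et al. (2009), whose finite variance version rests on Nemirovski's inequality. They also use a bound on the Euclidean coefficient error, which needs RE($2s$) and the sorting argument of Bickel et al. (2009).

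The third part passes from the sample to the population, and Qi et al. (2020) give no argument for it. Bounded covariates do not suffice to control the population prediction error by the Euclidean coefficient error with a dimension-free constant. The usual remedy is to compare the sample and population quadratic forms, which brings further assumptions (Oliveira (2013), van de Geer and Muro (2014)). For example, Theorem 4.1 of Qian and Murphy (2011) assumes a population eigenvalue condition, exponential noise tails, and sparsity of smaller order than $\sqrt n$.

We avoid this comparison by stopping the classical splitting argument before the error is squared. What remains is the ramp $(|z|-\epsilon/4)_+$. It is at most $z^2/\epsilon$, so its sample mean is small. It is Lipschitz, so its population mean is close to its sample mean, and the lemma that shows this also controls the noise. Consequently, the proof needs no oracle inequality, Nemirovski inequality, RE($2s$) condition, sorting of coefficients or Euclidean coefficient bound. The population prediction error is never estimated.

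Several ingredients are classical. Applying the contraction principle of Ledoux and Talagrand (1991) to a Lipschitz surrogate is the device behind the small-ball method of Mendelson (2015), and van de Geer (2008) used contraction over $l_1$ balls for Lipschitz losses. Our short proof of contraction follows Meir and Zhang (2003). Our in-sample step is the usual cone argument, in the first-order form of Koltchinskii et al. (2011). Our contribution is to apply the ramp directly to the value reduction, and to observe that a third treatment forces the noise to dominate the signal.

Section 2 fixes the notation, and Section 3 states the results. Section 4 shows why the published statement must be amended, and Section 5 concludes. The proofs are in the Appendix.

## 2 Angle Based Direct Learning

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\mathbf B\|_{2,1}$ for the sum of the row norms of $\mathbf B$. The matrix $\mathbf B_J$ keeps the rows in $J$ and sets the others to zero. The sample average is $\mathbf E_n$. When $\mathbf E$ or $\mathbf P$ is applied to a fitted function, it refers to a new patient with the sample held fixed.

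The data are $n$ independent copies of $(\mathbf x,A,R)$. The covariate vector $\mathbf x\in\mathbb R^p$ has first coordinate 1. The treatment $A\in\{1,\dots,K\}$ has propensity $\pi(A,\mathbf x)>0$, and $R$ is the outcome. Put $m=K-1\ge1$ and $Q_k(\mathbf x)=\mathbf E[R\mid\mathbf x,A=k]$. A rule $d$ has value $V(d)=\mathbf E[Q_{d(\mathbf x)}(\mathbf x)]$, which is maximized by $d_0(\mathbf x)\in\operatorname{argmax}_kQ_k(\mathbf x)$.

The treatments are coded by unit vectors $\mathbf w_1,\dots,\mathbf w_K$ that span $\mathbb R^m$, sum to zero, and satisfy $\mathbf w_k^T\mathbf w_l=-1/m$ for $k\ne l$. As in Qi et al. (2020), $\mathbf w_1=m^{-1/2}\mathbf 1$. The target of AD-learning is

$$\mathbf f_0(\mathbf x)=\mathbf E\Big[\frac{R\,\mathbf w_A}{\pi(A,\mathbf x)}\,\Big|\,\mathbf x\Big]=\sum_{k=1}^KQ_k(\mathbf x)\mathbf w_k. \tag{1}$$

Let $\mathbf v_k=(m/K)\mathbf w_k$. Then $\mathbf v_k^T\mathbf w_l=\mathbb I(k=l)-1/K$, so $\sum_k\mathbf w_k\mathbf v_k^T$ fixes every $\mathbf w_l$ and is the identity. Hence

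$$(\mathbf v_a-\mathbf v_b)^T\mathbf f_0=Q_a-Q_b,\qquad \sum_{k=1}^K(\mathbf v_k^T\mathbf z)^2=\frac mK\|\mathbf z\|^2\le\|\mathbf z\|^2. \tag{2}$$

An estimate $\hat{\mathbf f}$ gives the rule $\hat d(\mathbf x)\in\operatorname{argmax}_k\mathbf w_k^T\hat{\mathbf f}(\mathbf x)$, with ties broken in a fixed way. Its pointwise loss is $g=Q_{d_0}-Q_{\hat d}\ge0$, so that $V(d_0)-V(\hat d)=\mathbf Eg$.

## 3 Theoretical Properties of AD-learning

### 3.1 Value Reduction and Prediction Error

Both theorems come from the following inequality.

**Lemma 1.** *Let $h_k=\mathbf v_k^T(\hat{\mathbf f}-\mathbf f_0)$ and, for $\epsilon>0$, let $\Psi_\epsilon=2\sum_{k=1}^K(|h_k|-\epsilon/4)_+$. At every $\mathbf x$, we have $g\le\sqrt2\,\|\hat{\mathbf f}-\mathbf f_0\|$ and*

$$g\le\epsilon\,\mathbb I(0<g\le\epsilon)+\Psi_\epsilon,\qquad \Psi_\epsilon\le\frac2\epsilon\|\hat{\mathbf f}-\mathbf f_0\|^2. \tag{3}$$

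The indicator in (3) is controlled by the margin condition.

**Assumption 1.** *There are $C,\alpha>0$ such that $\mathbf P[|(\mathbf w_a-\mathbf w_b)^T\mathbf f_0(\mathbf x)|\le\epsilon]\le C\epsilon^\alpha$ for all $a\ne b$ and all $\epsilon>0$.*

We write $\theta=(1+\alpha)/(2+\alpha)$. The constants $C_1,C_2,C_3$ below depend only on $K$, $\alpha$ and $C$.

**Theorem 1.** *Every estimate $\hat{\mathbf f}$ satisfies*

$$V(d_0)-V(\hat d)\le\sqrt2\,\big(\mathbf E\|\hat{\mathbf f}-\mathbf f_0\|^2\big)^{1/2}. \tag{4}$$

*Under Assumption 1, it also satisfies*

$$V(d_0)-V(\hat d)\le C_1\big(\mathbf E\|\hat{\mathbf f}-\mathbf f_0\|^2\big)^{\theta}. \tag{5}$$

**Remark 1.** This is Theorem 1 of Qi et al. (2020), with their constant $2(K-1)^2$ reduced to $\sqrt2$. They do not list $C$ among the arguments of their margin constants, but it must be there. Multiplying $R$ and $\hat{\mathbf f}$ by a small $t$ multiplies the value reduction by $t$ and the power in (5) by $t^{2\theta}$, where $2\theta>1$.

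### 3.2 Finite Sample Bounds

From now on $\pi=1/K$, as in Theorem 2 of Qi et al. (2020). Let $\mathbf y=KR\,\mathbf w_A$ and $\mathbf e=\mathbf y-\mathbf f_0(\mathbf x)$, so that $\mathbf E[\mathbf e\mid\mathbf x]=\mathbf 0$. Suppose that $\mathbf f_0(\mathbf x)=\mathbf B_0^T\mathbf x$, where $\mathbf B_0$ has at most $s$ nonzero rows and $s\ge1$. The estimator in their Equation (32) is $\hat{\mathbf f}(\mathbf x)=\hat{\mathbf B}^T\mathbf x$, where

$$\hat{\mathbf B}\in\operatorname*{argmin}_{\mathbf B\in\mathbb R^{p\times m}}\ \frac1m\mathbf E_n\|\mathbf y-\mathbf B^T\mathbf x\|^2+\lambda\|\mathbf B\|_{2,1}. \tag{6}$$

We keep their two assumptions. The first is written as in Lounici et al. (2009), which is the form their proof uses.

**Assumption 2.** *[RE($s$)] For a given number $\rho=\rho(s)>0$, we have $\mathbf E_n\|\boldsymbol\Delta^T\mathbf x\|^2\ge\rho^2\|\boldsymbol\Delta_J\|^2$ whenever $|J|\le s$ and $\|\boldsymbol\Delta_{J^c}\|_{2,1}\le3\|\boldsymbol\Delta_J\|_{2,1}$.*

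**Assumption 3.** *There are $\sigma,c>0$ such that $\mathbf E e_k^2\le\sigma^2$ for $k=1,\dots,m$, and $\max_j|x_j|\le c$ almost surely.*

Assumption 2 is a property of the sample. Accordingly, "with probability at least $1-\eta$" means that, outside an event of probability at most $\eta$, Assumption 2 implies the conclusion for every solution of (6).

One lemma provides all the concentration we need.

**Lemma 2.** *Let $(\mathbf x_i,\xi_i)$, $i=1,\dots,n$, be independent pairs with $\mathbf x_i\in[-c,c]^p$ and $\mathbf E\xi_i^2\le1$. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and put*

$$W=\frac1{\sqrt n}\sup_{\|\mathbf u\|_1\le1}\sum_{i=1}^n\Big(\mathbf E[\xi_i\phi(\mathbf u^T\mathbf x_i)]-\xi_i\phi(\mathbf u^T\mathbf x_i)\Big)\ge0.$$

*Then $\mathbf EW\le\kappa:=c\sqrt{8\log(2p)}$ and $\operatorname{Var}W\le c^2$.*

**Theorem 2.** *Let Assumptions 2 and 3 hold. For $L>16\kappa^2$, put*

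$$\lambda=\sigma\sqrt{\frac L{nm}},\qquad \tau=\frac{sL}{n\rho^2},\qquad \eta=\frac{32c^2}{(\sqrt L-4\kappa)^2}.$$

*Suppose that $K\ge3$, or that $K=2$ and $\tau\le1$. Then, with probability at least $1-\eta$,*

$$V(d_0)-V(\hat d)\le\frac{K+5}2\,\sigma\sqrt{m\tau}, \tag{7}$$

*and, under Assumption 1,*

$$V(d_0)-V(\hat d)\le C_2(1+\sigma^2)\,\tau^\theta. \tag{8}$$

*For $K\ge3$, the factor $1+\sigma^2$ can be replaced by $\sigma^2$.*

To compare this with the published statement, let $p\ge3$ and $\delta>0$. The penalty and failure probability of Qi et al. (2020) are

$$\lambda_0=\sigma\sqrt{\frac{L_0}{nm}},\qquad \eta_0=\frac{(2\mathrm e\log p-\mathrm e)c^2}{L_0},\qquad\text{where } L_0=(\log p)^{1+\delta}.$$

Their conclusions (34) and (35) read

$$V(d_0)-V(\hat d)\le m^{5/2}\,\frac{4\sqrt{10}\,c}{\rho^2(2s)}\,\sigma\sqrt{\frac{sL_0}n}, \tag{9}$$

$$V(d_0)-V(\hat d)\le C_3\,\frac{\sigma^2s}{\rho^2(s)}\Big(\frac{L_0}n\Big)^\theta. \tag{10}$$

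**Corollary 1.** *Let $K\ge3$, and let Assumptions 2 and 3 and RE($2s$) hold. Then (9), and under Assumption 1 also (10), hold with probability at least $1-\eta_0$ in each of the following cases:*

*(a) $\lambda=\lambda_0$, and $p$ exceeds a threshold depending only on $c$ and $\delta$;*

*(b) $\lambda=12\lambda_0$, and $p\ge3$ is arbitrary.*

**Remark 2.** Corollary 1 requires no relation between $n$, $p$ and $s$, and RE($2s$) appears only because (9) mentions $\rho(2s)$. In case (a), our failure probability is asymptotically $32c^2/L_0$, which improves on $\eta_0$ by a factor of order $\log p$. For $K=2$, the same proof works when $\tau\le1$ and, for (10), $\sigma\ge1$. Case (b) then has 42 in place of $4\sqrt{10}$.

## 4 Study of Two Counterexamples

We do not prove Theorem 2 of Qi et al. (2020) word for word, because in that form it is false. The two examples below show this. They are not used in the proofs.

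### 4.1 The Constant in the Penalty

For every $K\ge2$, the choice $\lambda=\lambda_0$ can fail when $\delta$ is small. Let $\zeta$ and the non-intercept covariates be independent random signs, independent of $A$, and let

$$R=\mathbb I(A=1)\Big(\frac{\log p}{\sqrt n}+\frac\zeta{\sqrt K}\Big).$$

Take $s=c=1$, $\sigma^2=\operatorname{Var}(KR)/m$, and $\delta$ such that $L_0=6\log p$. Then $\eta_0<0.91$.

Fix $p$ and let $n\to\infty$. The Gram matrix tends to the identity, so RE(2) holds with $\rho(2)=1/2$ with probability tending to one. Since $\mathbf y=KR\,\mathbf w_1$, the solution is $\hat{\mathbf B}=\hat{\boldsymbol\beta}\mathbf w_1^T$, where $\hat{\boldsymbol\beta}$ is the Lasso for the response $KR$ with penalty $m\lambda_0$. By the central limit theorem, $\sqrt n\hat{\boldsymbol\beta}$ converges in law to a $N((\log p,0,\dots,0)^T,\mathbf I)$ vector soft-thresholded at $\sqrt{1.5\log p}$.

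The non-intercept coordinates of this limit are independent, and each exceeds 1 in absolute value with probability $p^{-3/4-o(1)}$. Thus, with probability tending to one as $p\to\infty$, they have Euclidean norm above $4\log p$, while the intercept is below $2\log p$.

By the Paley–Zygmund inequality, a linear combination of random signs is at most minus half its standard deviation with probability at least $3/32$. So $\hat{\boldsymbol\beta}^T\mathbf x<0$ for at least this fraction of patients, and they are denied the best treatment. The value reduction is then at least $3\log p/(32\sqrt n)$, whereas (9) has order $\sqrt{\log p/n}$. For large $p$ and then large $n$, (9) therefore fails with probability above $0.95>\eta_0$.

### 4.2 Two Treatments

For $K=2$, neither (9) nor (10) holds without a restriction. Let $s$ be odd and let $n=p\ge2s$ be a power of two. Let $\mathbf x=\mathbf 1$ with probability $1/2$, and otherwise let its non-intercept coordinates be independent random signs. Put

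$$f_0(\mathbf x)=\pm\tfrac12(x_1+\dots+x_s),\qquad R=\tfrac12f_0(\mathbf x)w_A,$$

with the sign chosen so that the tie-breaking rule is wrong at $\mathbf x=\mathbf 1$. Assumption 1 holds with $C=1$. Since $\mathbf e=\mathbf 0$, we may take $\sigma=\sqrt{n/L_0}$, which gives $\lambda_0=1$.

With a positive probability that does not depend on $\delta$, the design is a Hadamard matrix. In that case RE($2s$) holds with constant 1, $\hat{\mathbf B}=\mathbf 0$, and the value reduction is at least $s/4$. The right side of (9) is $4\sqrt{10s}$, which is smaller for large $s$. As $\delta\to\infty$, both $\eta_0$ and the right side of (10) tend to zero. Multiplying the penalty by a constant does not help, since $\sigma$ can be divided by the same constant.

## 5 Conclusion

The value reduction of AD-learning can be bounded through a Lipschitz function of the regression error. This reduces the finite sample guarantee to one in-sample calculation and one deviation lemma, and it supplies the passage to the population that the original argument omitted. We have not optimized the factor 12. It would be interesting to know whether the same approach gives value bounds for the nuclear norm penalty and for survival outcomes.

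## Appendix

**Proof of Lemma 1**

Let $a=\hat d(\mathbf x)$ and $b=d_0(\mathbf x)$. If $a=b$, then $g=0$. Otherwise, since $(\mathbf v_a-\mathbf v_b)^T\hat{\mathbf f}\ge0$, (2) gives

$$g=(\mathbf v_b-\mathbf v_a)^T\mathbf f_0\le h_a-h_b\le|h_a|+|h_b|\le\sqrt2\,\|\hat{\mathbf f}-\mathbf f_0\|.$$

If $g>\epsilon$, then $g\le2g-\epsilon\le2(|h_a|-\epsilon/4)+2(|h_b|-\epsilon/4)\le\Psi_\epsilon$. The last claim follows from $(|z|-\epsilon/4)_+\le z^2/\epsilon$ and (2). ∎

**Proof of Theorem 1**

Lemma 1 and Jensen's inequality give (4). If $0<g\le\epsilon$, then some pair $a\neq b$ has $|(\mathbf w_a-\mathbf w_b)^T\mathbf f_0|=Kg/m\le2\epsilon$. So Assumption 1 gives

$$\mathbf P[0<g\le\epsilon]\le M\epsilon^\alpha,\qquad M=2^\alpha\tbinom K2C. \tag{11}$$

With $\mathcal E=\mathbf E\|\hat{\mathbf f}-\mathbf f_0\|^2$, (3) yields $\mathbf Eg\le M\epsilon^{1+\alpha}+2\mathcal E/\epsilon$. We may assume $0<\mathcal E<\infty$. Taking $\epsilon=\mathcal E^{1/(2+\alpha)}$ gives (5) with $C_1=M+2$. ∎

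**Proof of Lemma 2**

Let $\zeta_i$ be independent random signs. Replace the expectations in $W$ by an independent copy of the sample, using Jensen's inequality, and swap the two copies of the $i$-th pair when $\zeta_i=-1$. This gives

$$\sqrt n\,\mathbf EW\le2\,\mathbf E\sup_{\|\mathbf u\|_1\le1}\sum_i\zeta_i\xi_i\phi(\mathbf u^T\mathbf x_i).$$

We remove $\phi$ one term at a time. Fix everything except $\zeta_i$, and let $F(\mathbf u)$ be the sum of the other terms. Twice the average of the supremum over $\zeta_i$ is

$$\sup_{\mathbf u,\mathbf u'}\Big\{F(\mathbf u)+F(\mathbf u')+|\xi_i|\,\big|\phi(\mathbf u^T\mathbf x_i)-\phi(\mathbf u'^T\mathbf x_i)\big|\Big\},$$

which can only increase when this $\phi$ is replaced by the identity.

After all the replacements, the supremum is the maximum of the $2p$ sums $\pm\sum_i\zeta_i\xi_ix_{ij}$. By Jensen's inequality and $\cosh z\le\exp(z^2/2)$, its mean over the signs is at most $t^{-1}\log(2p)+tc^2\sum_i\xi_i^2/2$ for every $t>0$. Averaging over the data and minimizing in $t$ gives $\mathbf EW\le\kappa$.

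The Efron–Stein inequality (Boucheron et al. (2013), Theorem 3.1) states that a square integrable function $W$ of independent variables satisfies $\operatorname{Var}W\le\sum_i\mathbf E(W-W^{(i)})^2$, whenever each $W^{(i)}$ is a square integrable function of the variables other than the $i$-th. Define $W^{(i)}$ by deleting the term $\xi_i\phi(\mathbf u^T\mathbf x_i)$ and keeping its expectation. Then $|W-W^{(i)}|\le c|\xi_i|/\sqrt n$, so $\operatorname{Var}W\le c^2$. ∎

**Proof of Theorem 2**

Fix $\epsilon>0$, and put

$$\mu=m\lambda=\sigma\sqrt{mL/n},\qquad \Lambda=\mu\sqrt s/\rho=\sigma\sqrt{m\tau},\qquad r=\frac{m\Lambda^2}{K\mu}.$$

*Step 1: the event.* Let $W_0$ be the variable of Lemma 2 for $\xi=1$ and $\phi_0(z)=(|z|-\epsilon/(4r))_+$. For $k=1,\dots,m$, let $W_k$ be the variable for $\xi=e_k/\sigma$ and $\phi(z)=z$, so that $W_k=\sqrt n\max_j|\mathbf E_n[x_je_k]|/\sigma$. The quantity

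$$T^2=(W_0-\mathbf EW_0)^2+\frac1m\sum_{k=1}^m(W_k-\mathbf EW_k)^2$$

has mean at most $2c^2$. By Markov's inequality, $T\le\sqrt L/4-\kappa$ with probability at least $1-\eta$. On this event, both $W_0$ and $(m^{-1}\sum_{k\ge1}W_k^2)^{1/2}$ are at most $\kappa+T$. Therefore

$$W_0\le\sqrt L/4,\qquad \max_j\|\mathbf E_n[x_j\mathbf e]\|\le\mu/4. \tag{12}$$

*Step 2: the sample.* Let $\boldsymbol\Delta=\hat{\mathbf B}-\mathbf B_0$ and $D^2=\mathbf E_n\|\boldsymbol\Delta^T\mathbf x\|^2$, and let $S$ index the nonzero rows of $\mathbf B_0$. At $\hat{\mathbf B}$, the objective (6) has a nonnegative one-sided derivative toward $\mathbf B_0$. By convexity of the penalty and (12),

$$\begin{aligned}2D^2&\le2\,\mathbf E_n[\mathbf x^T\boldsymbol\Delta\mathbf e]+\mu\big(\|\mathbf B_0\|_{2,1}-\|\hat{\mathbf B}\|_{2,1}\big)\\&\le\frac\mu2\|\boldsymbol\Delta\|_{2,1}+\mu\big(\|\boldsymbol\Delta_S\|_{2,1}-\|\boldsymbol\Delta_{S^c}\|_{2,1}\big)=\frac\mu2\big(3\|\boldsymbol\Delta_S\|_{2,1}-\|\boldsymbol\Delta_{S^c}\|_{2,1}\big).\end{aligned}$$

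Thus Assumption 2 applies, and $\mu\|\boldsymbol\Delta_S\|_{2,1}\le\mu\sqrt s\,\|\boldsymbol\Delta_S\|\le\Lambda D$. It follows that $4D^2+\mu\|\boldsymbol\Delta\|_{2,1}\le4\Lambda D\le4D^2+\Lambda^2$, and so

$$D\le\Lambda,\qquad\|\boldsymbol\Delta\|_{2,1}\le\Lambda^2/\mu. \tag{13}$$

*Step 3: the population.* By (13), the vectors $\mathbf u_k=\boldsymbol\Delta\mathbf v_k/r$ have $\|\mathbf u_k\|_1\le1$. Moreover, $\Psi_\epsilon=2r\sum_k\phi_0(\mathbf u_k^T\mathbf x)$. Hence (3), (12) and (13) give

$$\mathbf E\Psi_\epsilon\le\mathbf E_n\Psi_\epsilon+\frac{2KrW_0}{\sqrt n}\le\frac{2\Lambda^2}\epsilon+\frac m2\Lambda\sqrt\tau.$$

Using (3) once more,

$$V(d_0)-V(\hat d)\le\epsilon\,\mathbf P[0<g\le\epsilon]+\frac{2\Lambda^2}\epsilon+\frac m2\Lambda\sqrt\tau. \tag{14}$$

Suppose that $\tau\le1$. The choice $\epsilon=\Lambda$ gives (7). By (11), the choice $\epsilon=\tau^{1/(2+\alpha)}$ gives the bound $(M+2m\sigma^2+m^{3/2}\sigma/2)\tau^\theta$, and hence (8). Both bounds are nonrandom, so using the $\epsilon$ that belongs to the smaller one proves both on a single event.

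*Step 4: a third treatment.* Let $K\ge3$. Let $a$ and $b$ be a best and a worst treatment at $\mathbf x$, and put $G=Q_a-Q_b\ge g$. Given $\mathbf x$, the event $A\notin\{a,b\}$ has probability at least $1/3$. On it, $(\mathbf v_a-\mathbf v_b)^T\mathbf y=0$, so (2) gives $G=-(\mathbf v_a-\mathbf v_b)^T\mathbf e\le\sqrt2\|\mathbf e\|$. Therefore

$$\mathbf EG^2\le6\,\mathbf E\|\mathbf e\|^2\le6m\sigma^2. \tag{15}$$

Every rule thus loses at most $\sigma\sqrt{6m}$, which proves (7) and (8) for $\tau>1$.

Finally, $2G\ge|(\mathbf w_1-\mathbf w_2)^T\mathbf f_0|$, so Assumption 1 gives $\mathbf P[2G>(2C)^{-1/\alpha}]\ge1/2$. With (15), this yields $1\le48m(2C)^{2/\alpha}\sigma^2$. Hence $1+\sigma^2$ can be replaced by $\sigma^2$ after enlarging $C_2$. ∎

**Proof of Corollary 1**

RE($2s$) implies RE($s$) with the same constant, so we may use $\rho=\max\{\rho(s),\rho(2s)\}$ in Theorem 2. The intercept forces $\rho\le1\le c$. Thus $1/\rho\le c/\rho^2(2s)$ and $(s/\rho^2)^\theta\le s/\rho^2(s)$. Also, $6(K+5)\le4\sqrt{10}\,m^2$ for $K\ge3$. So the bounds of Theorem 2 imply (9) and (10), both for $L=L_0$ and for $L=144L_0$.

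It remains to compare $\eta$ with $\eta_0$. In case (a), $\kappa^2/L_0\to0$ and $\eta/\eta_0\to0$ as $p\to\infty$. In case (b), put $N=2\mathrm e\log p-\mathrm e$. For $p\ge3$, we have $N>3$ and $8\log(2p)\le4.5N$. We may assume $\eta_0<1$, and then $\kappa^2\le4.5Nc^2<4.5L_0$. Hence $L=144L_0>16\kappa^2$, and

$$\eta=\frac{2c^2}{(3\sqrt{L_0}-\kappa)^2}\le\frac{3c^2}{L_0}\le\eta_0.\qquad∎$$
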